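# Lower Bounds for Moment Relaxations of Quantum Optimal Control via Unitary Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marecek and Vala combine the Magnus expansion with semidefinite relaxations to solve quantum optimal control on short horizons. We bound what this approach can achieve when Magnus steps are chained to reach long horizons and the controls are constrained only in amplitude. On a line of $n$ qubits with all nearest-neighbour terms controlled, and with $N=2^n$, almost every gate needs time at least $N^{2-o(1)}$. Yet the relaxation of order $r$ reports that *every* gate is reached exactly in time $O(r^3n^2)$. If the controls are non-commuting variables, all orders do so in time $O(n^2)$. Corresponding bounds hold for any system in terms of the spectral gap of a random pulse. For almost every gate on the qubit line, there is a horizon at which telling fidelity near 0 from fidelity 1 requires order at least $N^{1-o(1)}$, and hence a moment matrix of size doubly exponential in $n$.

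## 1. Introduction

Quantum optimal control shapes the pulses used in magnetic resonance, in laser chemistry and in quantum processors. In each case one wants a good pulse, and also a certificate that no pulse does much better. Local search supplies no such certificate.

Marecek and Vala [1] proposed to obtain both from the Magnus expansion and non-commutative polynomial optimisation [2]. Their convergence theorem assumes an optimal pulse with $\int\|H\|\,dt<\pi$. They hope that pulses will eventually replace whole circuits, and they raise the questions of running time and of exploiting sparsity. The direct way to reach the duration of a circuit is to chain short Magnus steps, keeping the intermediate propagators as variables.

In this paper we show that this extension meets two obstacles. First, the variables of [2] are operators, whereas control amplitudes are numbers. Without commutation relations, which [1] does not list, no order closes the resulting gap. Second, when commutation is imposed, a relaxation of order $r$ cannot certify a speed limit beyond $O(r^3\log N)$ mixing times of the system. Both obstacles apply to every target. Neither contradicts the short-horizon theorem of [1].

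Earlier work falls into four groups.

(i) Moment relaxations [3] have been developed for pulse design [4,5] and for certifying speed limits [6,7]. These papers establish soundness or convergence and give numerical results. We know of no earlier bound on the speed limits that a given order can certify.

(ii) Sum-of-squares lower bounds for parity systems are due to Grigoriev [8] and Schoenebeck [9]. The closest result to ours is that of Austrin and Risse [10], who show that low degree cannot prove Boolean circuit lower bounds. Their method needs each intermediate value to depend on few free parameters, and we adapt it in Theorem 7. The entries of a general propagator depend on the whole pulse, so Theorem 6 needs a different argument. Its functional is a form of pseudo-calibration [11], and its proof of exact positivity is our main technical contribution.

(iii) Quantum controllers can steer a system by absorbing and restoring its state [12], and can be faster than measurement-based feedback [13]. They have also been described by semidefinite programs [14]. Our non-commutative construction uses the idea of [12].

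(iv) Spectral gaps produce approximate unitary designs [15]. We use the gaps of [16–18], and make the designs exact by reweighting, in the spirit of [19]. That most targets are slow to reach is a familiar counting argument [20,21].

In summary, we show that a system which quickly forms designs hides its speed limits from the relaxations. Up to factors $N^{o(1)}$, the dependence on $r$ is determined for an idealised sparse hierarchy on the qubit line, and for an idealised dense hierarchy on one family of gates. For general gates in the dense hierarchy, we do not determine the optimal exponent of $r$.

## 2. The Problem

With $\hbar=1$, consider

$$i\dot U(t)=\Big(H_0+\sum_{j=1}^d u_j(t)H_j\Big)U(t),\qquad U(0)=I,\qquad |u_j(t)|\le1. \tag{1}$$

The $H_j$ are traceless Hermitian $N\times N$ matrices, $N\ge2$, scaled so that $\sum_{j=0}^d\|H_j\|\le1$. A *pulse* is a measurable choice of $u$. The target is $W\in SU(N)$. We write $|U\rangle$ for the unit vector with entries $U_{ab}/\sqrt N$, so the fidelity is $|\langle W|U\rangle|^2$.

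The horizon $T$ is a positive integer, and *window* $k$ is $[k-1,k]$. The Magnus expansion converges on each window. Let $z_k$ be the pulse on window $k$, let $g_k=g(z_k)$ be its propagator, and let $U_k=g_k\cdots g_1$. A *step pulse* is constant on each window.

A *windowed formulation* is a polynomial program in the entries of $U_1,\dots,U_T$ and finitely many variables for each window. These may be control samples, Magnus terms, entries of $g_k$, or slacks for approximation errors. We assume that every step pulse assigns values to the variables, those of window $k$ being bounded Borel functions of $z_k$, such that:

- **(F1)** every equality constraint holds, except possibly $U_T=W$;
- **(F2)** in every inequality $q\ge0$, the polynomial $q$ becomes a sum of non-negative functions of single windows.

Amplitude bounds, truncation-error bounds and a sufficiently large Archimedean ball constraint satisfy (F2). On a step pulse, all Magnus terms after the first vanish on each window, and the quadrature is exact. Our upper bounds on time are therefore independent of the truncation order and the time step.

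## 3. Notation and Definitions

Let $V_t$ be the space of functions on $SU(N)$ given by polynomials of degree at most $t$ in the entries and their conjugates. It is closed under left and right translation, inversion and complex conjugation. Integrals over $SU(N)$ use Haar probability measure. "Almost every" means with probability $1-o(1)$ as $N\to\infty$.

A *monomial of order $t$* is a function of the pulse of the form

$$F\big((z_k)_{k\in A}\big)\;m\big((U_k)_{k\in A}\big),\qquad |A|\le t,$$

where $F$ is any bounded Borel function and $m$ is a product of at most $t$ entries or conjugate entries. Let $\mathcal M_t$ be their span. We use three relaxed notions of reaching $W$.

**Dense.** A *pseudo-pulse of order $r$* is a linear functional $L$ on $\mathcal M_{2r}$ such that

$$L(1)=1,\qquad L(|p|^2)\ge0,\qquad L\big(f\,Q(U_T)\big)=0 \tag{2}$$

for all $p\in\mathcal M_r$, all $f\in\mathcal M_{2r-1}$, and all $Q\in V_1$ with $Q(W)=0$.

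**Sparse.** Each window has a functional $L_k$ on the span of the functions $F(z)P(U)$ with $P\in V_{2r}$. It is non-negative on $|p|^2$ whenever $p$ lies in the corresponding span for $V_r$. For all $P\in V_{2r}$ we require

$$L_1(P)=P(I),\qquad L_k\big(P(g(z)U)\big)=L_{k+1}(P),\qquad L_{T+1}(P):=P(W). \tag{3}$$

**Non-commutative.** An *operator pulse* replaces $u_j(t)H_j$ in (1) by $H_j\otimes X_j(t)$, where the $X_j(t)$ are Hermitian contractions on an auxiliary Hilbert space. It reaches $W$ if, for some unit vector $\phi$, its propagator maps $\psi\otimes\phi$ to $W\psi\otimes\phi$ for all $\psi$.

Let $T_r(W)$, $T_r^{\rm sp}(W)$ and $T^{\rm nc}(W)$ be the least horizons at which these objects exist. Restricting a pseudo-pulse to single windows gives $T_r^{\rm sp}\le T_r$.

The first two notions are idealised, because they allow arbitrary functions of a window. They are at least as restrictive as the usual semidefinite programs.

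**Proposition 1.** *Suppose a pseudo-pulse of order $r$ depends only on the values of functions on step pulses. Then it gives a feasible point of the order-$r$ moment relaxation of every windowed formulation. Any polynomial objective $J(U_T)$ of degree at most $2r$ takes the value $J(W)$ there.*

*Proof.* Substitution maps polynomials of degree $t$ into $\mathcal M_t$. So (2) and (F1) give the equality constraints, a positive semidefinite moment matrix, and the objective value. In a localising constraint we have $\deg p\le r-1$. By (F2), $q|p|^2=\sum_k|\sqrt{q_k}\,p|^2$ with $\sqrt{q_k}\,p\in\mathcal M_r$. ∎

The same proof applies to (3), one window at a time. All constructions below use only step pulses.

We illustrate the results on two systems. Both use the fact that every element of $SU(N)$ equals $e^{-iK}$ with $K$ traceless and $\|K\|\le2\pi$. To see this, take eigenphases in $(-\pi,\pi]$ and shift enough of them by $2\pi$, across zero, to make their sum vanish.

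- **The qubit line** has $N=2^n$ and $H_0=0$. It has a control Hamiltonian $P/d$ for each non-identity Pauli operator $P$ on each neighbouring pair, so $d=15(n-1)$.
- **The random one-control system** has $H_0=(K_++K_-)/26$ and $H_1=(K_+-K_-)/26$, where $e^{-iK_\pm}$ are independent Haar elements of $SU(N)$.

## 4. Our Approach

We run one random pulse forwards from $I$ and another backwards from $W$. The two do not meet, but once both have mixed, low-degree polynomials cannot detect the mismatch.

The *mixing time* $\kappa_t$ is the infimum of $\ell/\gamma$ over random step pulses of $\ell$ windows whose propagator satisfies

$$\|\mathbb E\,\pi(g)\|\le1-\gamma$$

for every non-trivial irreducible representation $\pi$ with matrix elements in $V_t$. An *exact $t$-design* is a random step pulse of fixed duration, taking finitely many values, with $\mathbb E f(g)=\int f$ for all $f\in V_t$.

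**Proposition 2.** *If $\kappa_{2t}<\infty$, there is an exact $t$-design of duration $\tau_t\le C\,t\,\kappa_{2t}\ln N$, where $C$ is absolute.*

**Proposition 3.** *On the qubit line, $\kappa_t=O(n)$ uniformly in $t$. For almost every one-control system, $\kappa_t=O(1)$ for all $t\le N^{1/4}$.*

Both are proved in the Supplementary Material. Two designs are enough for the sparse and non-commutative relaxations.

**Proposition 4.** *For every $W$, we have $T_r^{\rm sp}(W)\le2\tau_{2r}$ and $T^{\rm nc}(W)\le2\tau_2$.*

*Proof.* For the first bound, concatenate two exact $2r$-designs with propagators $g$ and $g'$. Let $L_k$ be expectation over $(z_k,U)$, where $U=g_{k-1}\cdots g_1$ in the first half and $U=(g_T\cdots g_k)^\dagger W$ in the second. Only the midpoint condition in (3) needs checking. It reads $\mathbb EP(g)=\mathbb EP(g'^\dagger W)$, and both sides equal $\int P$.

For the second bound, let $Z$ be the probability space of an exact 2-design. Take the auxiliary space $L^2(Z)$ and $\phi=1$. Each of the families

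$$\{1\}\cup\{\sqrt N\,g_{ab}\},\qquad \{1\}\cup\{\sqrt N\,(g^\dagger W)_{ab}\}$$

is orthonormal. Hence some unitary $M$ on $L^2(Z)$ fixes $1$ and maps $g_{ab}$ to $(g^\dagger W)_{ab}$.

In the first half, let $X_j(t)$ be multiplication by the random amplitude $u_j(t)$. The propagator $G$ of this half multiplies $\mathbb C^N$-valued functions by $g$. In the second half, repeat these controls conjugated by $M$. The total propagator is $M^\dagger GMG$, and its four factors act on a constant function by

$$\psi\;\mapsto\; g\psi\;\mapsto\; g^\dagger W\psi\;\mapsto\; W\psi\;\mapsto\; W\psi .\qquad∎$$

Within each window, these operator controls are constant and commute. They therefore satisfy all constraints on the variables of one window, together with the block-matrix identities $U_k=g_kU_{k-1}$ and unitarity. Moreover, $\phi$ is a joint eigenvector of the entries of $U_T$ and their adjoints. Thus $\langle\phi,J(U_T)\phi\rangle=J(W)$ for every polynomial $J$, in any operator ordering. The hierarchy of [2] for these constraints admits this value at every order.

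## 5. The Constructive Argument

The dense relaxation can detect a mismatch at any fixed time, because it sees the joint moments of $U_{k-1}$ and $U_k$. We therefore spread the mismatch over the whole horizon, using a signed measure on actual pulses.

**Proposition 5.** *For every $W$, we have $T_r(W)\le(r+1)^2\,\tau_{4r}$.*

*Proof.* There are four steps.

*Step 1: the functional.* Concatenate $(r+1)^2$ independent exact $4r$-designs, called *blocks*. Group them into *segments* $S_1,\dots,S_{r+1}$, each of $r+1$ consecutive blocks. For a run $R$ of consecutive blocks, let $g_R$ be its propagator. Conditioning on all but one block shows that $R$ is again an exact $4r$-design.

Take a real orthonormal basis $(e_i)$ of $V_{2r}$ and put $K_W=\sum_ie_i(W)e_i$. Then $\int PK_W=P(W)$ for $P\in V_{2r}$. Define

$$L(f)=\mathbb E\big[f\,K_W(U_T)\big].$$

*Step 2: cutting at a run.* Call $f$ *$t$-regular in $R$* if, whenever the blocks outside $R$ are fixed, $f=P(g_R)$ for some $P\in V_t$. A monomial of order $t$ is $t$-regular in every run disjoint from its set $A$. Indeed, each $U_k$ with $k\in A$ is then either independent of $g_R$ or linear in it.

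Let $f$ be $2r$-regular in $R$, and write $U_T=a\,g_R\,b$. Here $a$, $b$ and $P$ depend only on the other blocks. The design property gives

$$L(f)=\mathbb E\int P(x)K_W(axb)\,dx=\mathbb E\,P(a^\dagger Wb^\dagger). \tag{4}$$

In particular, $L(1)=1$. A monomial $f$ of order $2r-1$ misses some block. Applying (4) there to $fQ(U_T)$ produces the factor $Q(W)=0$, which proves the last condition in (2). Equation (4) also gives

$$L(|p|^2)\ge0\quad\text{if $p$ is $r$-regular in some run.} \tag{5}$$

A general $p\in\mathcal M_r$ need not be regular in any run, since its monomials miss different runs. We will split it into regular pieces that are orthogonal for $L$.

*Step 3: a gap in degree.* On the $L^2$ space of segment $S_j$, let $\Pi_j$ be the orthogonal projection onto $\{P(g_{S_j}):P\in V_r\}$. Let $h$ be a sum of functions on this segment, each $r$-regular in one of its blocks. We claim that

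$$\mathbb E\big[(h-\Pi_jh)\,Q(g_{S_j})\big]=0\qquad\text{for all }Q\in V_{3r}. \tag{6}$$

By linearity, assume that $h=P(g_B)$ for one block $B$, where $P\in V_r$ depends on the other blocks. Write $g_{S_j}=a\,g_B\,b$ and set $h^\flat(y)=\mathbb E\,P(a^\dagger yb^\dagger)$. Then $h^\flat\in V_r$. Using the design property first for $B$ and then for $S_j$, we get

$$\mathbb E[h\,Q(g_{S_j})]=\mathbb E\int P(x)Q(axb)\,dx=\int h^\flat Q=\mathbb E[h^\flat(g_{S_j})\,Q(g_{S_j})].$$

Taking $Q\in V_r$ shows that $\Pi_jh=h^\flat(g_{S_j})$. Taking $Q\in V_{3r}$ then proves (6).

*Step 4: positivity.* Extend each $\Pi_j$ by the identity on the other segments. These projections commute. A monomial of order $r$ misses one of the $r+1$ segments, so it is fixed by some $\Pi_j$. Hence $\prod_j(1-\Pi_j)p=0$ for every $p\in\mathcal M_r$, and

$$p=\sum_{j=1}^{r+1}p_j,\qquad p_j=\Pi_j\prod_{i<j}(1-\Pi_i)\,p.$$

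Each $p_j$ is $r$-regular in $S_j$, so $L(|p_j|^2)\ge0$ by (5).

Now let $i<j$ and fix the blocks outside $S_i$. Then $\bar p_iK_W(U_T)=Q(g_{S_i})$ for some $Q\in V_{3r}$. Also $p_j=(1-\Pi_i)h$, where $h$ is obtained from $p$ by operators acting on other segments. As a function on $S_i$, $h$ is therefore a linear combination of order-$r$ monomials whose other arguments are fixed. Each of these misses one of the $r+1$ blocks of $S_i$.

So (6) applies and gives $L(\bar p_ip_j)=0$. Since $K_W$ is real, the conjugate terms vanish too. Thus $L(|p|^2)=\sum_jL(|p_j|^2)\ge0$. ∎

## 6. Main Result

**Theorem 6.** *There is an absolute constant $C$ such that, for every system (1), every $W\in SU(N)$ and every $r\ge1$,*

$$T^{\rm nc}(W)\le C\kappa_4\ln N,\qquad T_r^{\rm sp}(W)\le Cr\,\kappa_{4r}\ln N,\qquad T_r(W)\le Cr^3\kappa_{8r}\ln N.$$

*Each relaxation also reaches $W$ at every horizon larger than the stated bound.*

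*Proof.* Insert Proposition 2 into Propositions 4 and 5. For a larger horizon, begin with a fixed step pulse with propagator $V$, and then use the construction for $WV^\dagger$. ∎

On the qubit line, the dense bound improves for *multiplexed rotations*

$$W_\alpha=\sum_{x\in\{0,1\}^{n-1}}|x\rangle\langle x|\otimes e^{i\alpha_x\sigma_z},$$

and, at high orders, for all gates.

**Theorem 7.** *On the qubit line, for $r\le N$, we have $T_r(W_\alpha)\le rN^{o(1)}$ for every $\alpha$, and $T_r(W)\le rN^{1+o(1)}$ for every $W\in SU(N)$.*

The next theorem gives bounds in the opposite direction.

**Theorem 8.** *Suppose $1\le d=O(\log N)$, and fix $\delta\in(0,1)$. Let $W$ be Haar random and $D=N^2$, or let $W=W_\alpha$ have independent uniform angles and $D=N$. There is $\Lambda=N^{o(1)}$ such that:*

*(a) For almost every $W$, all pulses of duration at most $\delta^2D/(60\Lambda)$ have fidelity below $\delta$.*

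*(b) For $r\le D/8$, we have $T_r(W)\ge T_r^{\rm sp}(W)>r/(2\Lambda)$ with probability at least $1-2e^{-r/2}$.*

*(c) In the Haar case, $T^{\rm nc}(W)>\frac16\lfloor\log_{d+1}N\rfloor$ with probability at least $1-2/N$.*

Theorems 7 and 8 are proved in the Supplementary Material. Together with Theorem 6 and Proposition 3, they give the following.

**Corollary 9.** *Fix $\delta\in(0,1)$.*

1. *On the qubit line, every $W$ has $T^{\rm nc}(W)=O(n^2)$, $T_r^{\rm sp}(W)=O(rn^2)$ and $T_r(W)=O(r^3n^2)$.*
2. *On the qubit line, there is a horizon $N^{2-o(1)}$ at which almost every $W$ has optimal fidelity at most $\delta$. At that horizon, fidelity 1 is reported by the dense relaxations up to order $N^{1-o(1)}$, by the sparse ones up to order $N^{2-o(1)}$, and by the non-commutative ones at all orders.*
3. *On the qubit line, let $r=\lceil N^\beta\rceil$ with $\beta$ fixed. If $0<\beta<2$, then $T_r^{\rm sp}(W)=r^{1+o(1)}$ for almost every $W$. If $0<\beta<1$, then $T_r(W_\alpha)=r^{1+o(1)}$ for almost every $\alpha$.*
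4. *For almost every one-control system and target, fidelity $\delta$ needs time at least $N^{2-o(1)}$. However, $T^{\rm nc}(W)=\Theta(\log N)$, and $T_r(W)=O(r^3\log N)$ for $r\le N^{1/4}/8$.*

A moment matrix of order $r$ in at least $r$ variables has at least $2^r$ rows. Item 2 therefore forces size $\exp(2^{(1-o(1))n})$ on the dense relaxation.

## 7. Conclusions

Chaining Magnus steps removes the restriction on the horizon, but in rapidly mixing systems the resulting relaxations are weak. On the qubit line, no order polynomial in $n$ certifies a superpolynomial speed limit for any gate, although almost every gate has an exponential one. Without commutation relations between windows, no order certifies more than $O(n^2)$.

Two questions remain. For Haar-random targets in the dense hierarchy, our bounds leave a gap between $r$ and $\min(r^3,rN)$. We have also not treated constraints that couple different windows, such as the velocity bounds of [7].

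## Supplementary Material

### A. Exact designs: proof of Proposition 2

Choose a random step pulse with $\ell/\gamma\le2\kappa_{2t}$, and concatenate $k$ independent copies. The propagator satisfies $\|\mathbb E\pi(g)\|\le\eta:=e^{-\gamma k}$ for every non-trivial $\pi$ occurring in $V_{2t}$.

Let $\Delta=\dim V_t$. Then $\Delta\le(2N^2+1)^t\le N^{4t}$ and $\dim V_{2t}\le\Delta^2$. Expand $f\in V_{2t}$ as $\sum_\pi d_\pi\operatorname{tr}(\hat f_\pi\,\pi(\cdot))$. By Cauchy–Schwarz and Plancherel,

$$\Big|\mathbb Ef(g)-\int f\Big|\le\eta\sum_\pi d_\pi^{3/2}\|\hat f_\pi\|_F\le\eta\Big(\sum_\pi d_\pi^2\Big)^{1/2}\|f\|_2\le\eta\Delta\|f\|_\infty .$$

Let $e=(e_1,\dots,e_\Delta)$ be a real orthonormal basis of $V_t$ with $e_1=1$. Translation invariance gives $\sum_ie_i^2\equiv\Delta$. Apply the estimate to $f=(x\cdot e)^2$ for real unit vectors $x$. It shows that $\Gamma=\mathbb E[e(g)e(g)^{\mathsf T}]$ satisfies $\|\Gamma-I\|\le\eta\Delta^2$.

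Take $k=\lceil\ln(4\Delta^3)/\gamma\rceil$. Let $b=(1,0,\dots,0)$ and $\rho=(\Gamma^{-1}b)\cdot e(g)$. Then

$$|\rho-1|\le2\eta\Delta^{5/2}\le\tfrac12,\qquad \mathbb E[\rho\,e(g)]=b.$$

Reweighting by $\rho$ thus gives a probability distribution with exactly the Haar moments on $V_t$. Carathéodory's theorem makes its support finite. The duration is $\ell k=O(t\kappa_{2t}\ln N)$. ∎

### B. Mixing times: proof of Proposition 3

*Qubit line.* Baer and Haah [16, Theorem 1.3(3)] consider two brickwork layers of Haar two-qubit gates, including uniform central phases. They prove a spectral gap of at least $\gamma_0=2^{-53}$ in every representation of $SU(2^n)$.

Our pulses omit the central phases, which act trivially in $\pi\otimes\bar\pi$. For non-trivial irreducible $\pi$ we have $d_\pi\ge2$. So for unit vectors $v,w$,

$$|\langle w,\mathbb E\pi(g)v\rangle|^2\le\langle w\otimes\bar w,\mathbb E(\pi\otimes\bar\pi)(g)\,v\otimes\bar v\rangle\le\frac1{d_\pi}+\Big(1-\frac1{d_\pi}\Big)(1-\gamma_0)\le1-\frac{\gamma_0}2 .$$

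The gap is therefore at least $\gamma_0/4$. Each $SU(4)$ gate has a generator with Pauli coefficients of modulus at most $2\pi$. A layer is thus a constant pulse of $7d$ windows, and $\kappa_t=O(n)$.

*One control.* Holding $u=\pm1$ for 13 windows produces $G_\pm=e^{-iK_\pm}$. Two independent random signs give $\mathbb E\pi(g)=\frac14(\pi(G_+)+\pi(G_-))^2$.

We use the strong convergence theorem of [18], which improves [17]. The norm of a fixed polynomial in $\pi(G_\pm)$ converges in probability to its norm in the regular representation of the free group $\langle a,b\rangle$. The convergence is uniform over non-trivial irreducible $\pi$ of dimension at most $\exp(N^{c})$, for any fixed $c<1/3$. For $t\le N^{1/4}$ this covers $V_t$, whose irreducible constituents have dimension at most $N^t$.

It remains to check that $\|\frac14(a+b)^2\|<1$. Otherwise the regular representation would have almost invariant vectors for $a^{-1}b$ and $a^{-2}ba$. These elements do not commute, so they generate a free group of rank two. This contradicts Kesten's theorem [22]. ∎

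### C. Multiplexed rotations: proof of Theorem 7

This section adapts the method of [8–10] to angles and to pulses without ancillas.

*An expander.* Guruswami, Umans and Vadhan [23] prove the following. Let $E$ be irreducible of degree $n$ over $\mathbb F_q$. Join each polynomial $f$ of degree below $n$ to the $q$ points

$$\big(\xi,\ f(\xi),\ (f^h\bmod E)(\xi),\ \dots,\ (f^{h^{m-1}}\bmod E)(\xi)\big),\qquad \xi\in\mathbb F_q.$$

Then every set $S$ of at most $h^m$ polynomials has at least $(q-nhm)|S|$ neighbours.

Take $h=2^{\lceil\sqrt n\rceil}$ and $m=\lceil\log_h(16r)\rceil$, and let $q$ be the least power of two with $q\ge4nhm$. The number of points is

$$s=q^{m+1}\le16r\,h^2(8nm)^{m+1}=r\,2^{O(\sqrt n\log n)}.$$

Identify $x\in\{0,1\}^{n-1}$ with a polynomial with coefficients 0 and 1. Let $a_x\in\mathbb Z^s$ be the indicator of its neighbours. A set $S$ of size at most $16r$ has at least $3q|S|/4$ neighbours, so at least $q|S|/2$ points are adjacent to exactly one member of $S$. For integer vectors $c$, this gives

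$$|\operatorname{supp}c|\le16r\quad\Longrightarrow\quad\Big|\operatorname{supp}\sum_xc_xa_x\Big|\ge\frac q2\,|\operatorname{supp}c|. \tag{7}$$

Since $h$ and $q$ are powers of two, the neighbour maps are affine over $\mathbb F_2$, as observed in [24]. The set $B_j$ of strings adjacent to point $j$ is therefore empty or an affine subspace.

*A family of pulses.* Let $Y_j$ flip the last qubit exactly when $x\in B_j$. After an affine change of basis it is a multiply controlled NOT. Up to a global phase, it needs $\operatorname{poly}(n)$ nearest-neighbour gates and no ancillas [25].

For $y\in[0,2\pi)^s$, apply the stages

$$e^{iy_j\sigma_z/2}\,Y_j\,e^{-iy_j\sigma_z/2}\,Y_j^\dagger,\qquad j=1,\dots,s,$$

where the rotations act on the last qubit. The global phases cancel. Stage $j$ applies $e^{iy_j\sigma_z}$ if $x\in B_j$, and the identity otherwise. This defines a step pulse of duration $s\operatorname{poly}(n)=rN^{o(1)}$ whose propagator is the multiplexed rotation with angles $a_x\cdot y$.

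During stage $j$, the controls depend only on $y_j$. An entry of $U_k$ in a column labelled by $x$ depends only on $y_j$ and the $q$ coordinates in $\operatorname{supp}a_x$. So a monomial of order $t$ depends on at most $2tq$ coordinates. Put $w=2rq$.

*The functional.* Call $v\in\mathbb Z^s$ *derivable* if $|\operatorname{supp}v|\le2w$ and $v=\sum_xc_xa_x$ with $|\operatorname{supp}c|\le8r$. By (7), $c$ is unique. Also by (7), a sum of two derivable vectors is derivable whenever its support has size at most $2w$. Set $\lambda(v)=e^{ic\cdot\alpha}$ for derivable $v$, and $\lambda(v)=0$ otherwise.

For $|J|\le2w$, the derivable vectors supported in $J$ form a subgroup on which $\lambda$ is a character. Hence $\lambda(v)=\int e^{iv\cdot y}d\mu_J$ for $v\in\mathbb Z^J$, where $\mu_J$ is uniform on a coset of a closed subgroup of the torus. These measures have consistent marginals.

Every function of $y$ has a unique expansion $f=\sum_Jf_J$, where $f_J$ depends only on $y_J$ and vanishes when any of those coordinates is zero. If $f$ depends only on $y_J$, only subsets of $J$ occur. Thus $L(f)=\sum_J\int f_J\,d\mu_J$ is well defined and linear on $\mathcal M_{2r}$. It equals $\int f\,d\mu_J$ on functions of $y_J$.

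Clearly $L(1)=1$. Whenever $J\supseteq\operatorname{supp}a_x$, we have $e^{ia_x\cdot y}=e^{i\alpha_x}$ almost surely under $\mu_J$. This gives the last condition in (2).

For positivity, consider vectors with support of size at most $w$. On these, "$v-v'$ is derivable" is an equivalence relation. Within the class of $v_0$,

$$\lambda(v-v')=\lambda(v-v_0)\,\overline{\lambda(v'-v_0)}.$$

So the matrix $\lambda(v-v')$ is a direct sum of positive rank-one blocks. This proves $L(|\sum_Jp_J|^2)\ge0$ for trigonometric polynomials $p_J$ with $|J|\le w$. Approximation in each $L^2(\mu_J)$ extends it to bounded Borel $p_J$, and the first bound follows.

*General gates.* Pseudo-pulses can be concatenated by taking the tensor product of their functionals. Indeed, in the second part we have $U_k=U_k'U$, where $U$ is the final propagator of the first part. Hence $\mathcal M_t$ embeds in $\mathcal M_t\otimes\mathcal M_t$, which gives positivity. The last condition in (2) follows from

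$$U'U-W'W=(U'-W')U+W'(U-W).$$

Thus $T_r(W'W)\le T_r(W)+T_r(W')$.

The recursive cosine–sine decomposition [26] writes any $W$ as a product of $O(N)$ diagonal gates, each possibly conjugated by a one-qubit gate. Normalise the diagonal gates to determinant one. The remaining scalar is another diagonal element of $SU(N)$.

Each such diagonal gate has a traceless generator, which can be written as $\sum_{i=1}^nf_i(x_1,\dots,x_{i-1})\,\sigma_z^{(i)}$. It is therefore a product of $n$ multiplexed rotations conjugated by swaps. Concatenation gives the second bound. ∎

### D. Counting: proof of Theorem 8

*A net for one window.* Put $\eta=N^{-5}$. We construct an $\eta$-net, in operator norm, for the propagators of pulses of duration at most 1. Shorter durations are included by giving $H_0$ an amplitude in $[0,1]$. We record iterated integrals on subintervals, a standard representation of paths (see [27]).

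Split the window into $\ell$ equal parts. On each part, keep the Dyson terms of degree below $m$. The remainder has norm at most $\ell^{-m}$. There are at most $(d+1)^m$ coefficients, all in $[-1,1]$, and the words in the $H_j$ of any one length have total norm at most 1.

If all coefficients of two pulses agree within $\epsilon$, their propagators differ by at most $\ell m\epsilon+2\ell^{1-m}$. Choose

$$m=\lceil\sqrt{\ln N}\rceil+1,\qquad \ell=\lceil(4/\eta)^{1/(m-1)}\rceil,\qquad \epsilon=\eta/(2\ell m).$$

Picking one pulse from each occupied cell of side $\epsilon$, and adding $I$, gives a net $\mathcal N$ of size at most $e^\Lambda$, where

$$\Lambda=1+\ell(d+1)^m\ln(1+2/\epsilon)=N^{o(1)}.$$

*Spread of the targets.* Two independent targets satisfy $\mathbb E|\langle W|W'\rangle|^{2r}\le(r/D)^r$. In the Haar case this follows from $\int|\operatorname{tr}U|^{2r}\le r!$, a consequence of Schur–Weyl duality.

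For multiplexed rotations, the overlap is $2/N$ times a sum of $N/2$ independent cosines. Their odd moments vanish, and $\mathbb E\cos^{2j}\le(2j-1)!!/2^j$. Comparison with a Gaussian of variance $1/N$ bounds the $2r$-th moment by $(2r-1)!!/N^r\le(r/N)^r$.

Consequently, $\sigma_r=\mathbb E\,(|W\rangle\langle W|)^{\otimes r}$ satisfies

$$\|\sigma_r\|\le(\operatorname{tr}\sigma_r^2)^{1/2}\le(r/D)^{r/2}. \tag{8}$$

*(a)* Put $T=\lceil\delta^2D/(60\Lambda)\rceil$ and $r=\lfloor\delta^2D/30\rfloor$. Every propagator up to time $T$ lies within $T\eta$ of one of at most $e^{\Lambda T}$ products of net elements. For large $N$, fidelity $\delta$ forces fidelity at least $\delta/2$ for such a product. By (8) and Markov's inequality, this has probability at most

$$e^{\Lambda T}\big(4r/(\delta^2D)\big)^{r/2}\le e^{\Lambda T-r}=o(1).$$

*(b)* Let $P_k$ project onto the span of the vectors $|U\rangle^{\otimes r}$, where $U$ ranges over products of $k$ net elements. These projections increase with $k$ and have rank at most $e^{\Lambda k}$.

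Suppose (3) holds at a horizon $T\le T_0:=\lfloor r/(2\Lambda)\rfloor$. For vector-valued $p$, use the seminorm $\|p\|_k=L_k(\|p\|^2)^{1/2}$. If a matrix function $B(z)$ has norm at most $b$, then $\|Bp\|_k\le b\|p\|_k$, because

$$b^2\|p\|^2-\|Bp\|^2=\|(b^2-B^\dagger B)^{1/2}p\|^2 .$$

Write $v=|U\rangle^{\otimes r}$. Let $G$ and $\tilde G$ be the actions on this tensor power of $g(z)$ and of its nearest net element. Then $\|G-\tilde G\|\le r\eta$, and

$$(1-P_k)Gv=(1-P_k)\tilde G(1-P_{k-1})v+(1-P_k)(G-\tilde G)v.$$

By (3), the numbers $\epsilon_k=\|(1-P_k)v\|_{k+1}$ satisfy $\epsilon_0=0$ and $\epsilon_k\le\epsilon_{k-1}+r\eta$. So $|W\rangle^{\otimes r}$ lies within $Tr\eta\le1/2$ of the range of $P_{T_0}$. By (8) and Markov's inequality, this has probability at most

$$\tfrac43\,e^{\Lambda T_0}(r/D)^{r/2}\le2e^{-r/2}.$$

*(c)* Let $k=\lfloor\log_{d+1}N\rfloor$, and suppose an operator pulse reaches $W$ at a horizon $T\le k/6$. Keep the Dyson terms of degree below $k$ and take the expectation in $\phi$. This places $|W\rangle$ within $T^k/k!\le1/2$ of the span of the words of length below $k$ in the $H_j$.

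That span is independent of $W$ and has dimension at most $(d+1)^k\le N$. Since $\mathbb E|W\rangle\langle W|=I/N^2$, Markov's inequality bounds the probability by $2/N$. ∎
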